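\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,graphicx,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\let\hat\widehat
\let\tilde\widetilde
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Hel}{D_{\mathrm H}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\hreg}{\hat{\mathrm{reg}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tom}{\tilde{\omega}}

\title{Doubly Oracle-Efficient Reinforcement Learning with\\
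$\sqrt{T}$ Regret and $O(H+\log\log T)$ Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning algorithm is doubly oracle-efficient if it makes few calls both to an offline estimation oracle and to a planning oracle. For linear Markov decision processes (MDPs) with horizon $H$, Hu, Qian and Simchi-Levi gave such an algorithm with $\tilde O(T^{3/4})$ regret and $O(H\log\log T)$ calls, and asked whether the optimal rate is attainable. We show that it is, with fewer calls. For a finite model class and known $T$, our algorithm has $\tilde O(\sqrt T)$ regret, calls maximum likelihood estimation at most $H+\lceil\log_2\log_2T\rceil$ times, and calls the planner $O(H+\log\log T)$ times. It needs no reachability or summability assumption. The same theorem covers tabular MDPs, low-rank MDPs with unknown features and finitely many actions, and stochastic contexts. The reduction uses density estimation in Hellinger distance. For the $L^2$ regression oracle behind the $T^{3/4}$ bound, we obtain $\tilde O(T^{2/3})$ regret and prove that this exponent is optimal for black-box reductions.
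\end{abstract}

\section{Introduction}
Model-based reinforcement learning (RL) alternates between two expensive operations: fitting a model to data, and planning in the fitted model. Most regret-minimizing algorithms perform both after every episode. The most general ones also need an online estimator \cite{fkqr}, which is harder to construct than an offline one. It is preferable to collect a few large i.i.d.\ batches, and to fit and plan only between batches.

For contextual bandits, $O(\log\log T)$ offline regressions suffice for optimal regret over $T$ rounds \cite{falcon}. Qian, Hu and Simchi-Levi \cite{qhs} extended this to contextual tabular MDPs with horizon $H$, using $O(H\log\log T)$ density estimations. Hu, Qian and Simchi-Levi \cite{hqs} then reduced the number of planning calls for tabular MDPs to $O(H\log\log T)$ as well. They also obtained the same counts for linear MDPs.

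Two gaps remain. First, the linear-MDP regret in \cite{hqs} is $\tilde O(T^{3/4})$, and the proof needs a countable state space with summable transition coefficients. Attaining the optimal rate is posed there as an open problem. Second, the algorithms of \cite{qhs,hqs} relearn the $H$ layers one at a time in every epoch, which is why $H$ multiplies $\log\log T$. This leads to two questions.

1: \emph{Can a doubly oracle-efficient algorithm attain $\tilde O(\sqrt T)$ regret beyond tabular MDPs?}

2: \emph{Must the number of calls be the product of $H$ and $\log\log T$, or does their sum suffice?}

\paragraph{Our Contributions.}
One algorithm answers both questions. It applies to any model class $\cM$ whose transitions have rank $d$ and whose dependence on the action is linear in $B$ known features. For finite $\cM$ and known $T$, it achieves
\[
\Reg(T)=\tilde O\Big(\sqrt{H^5d^3B\,T\log|\cM|}\Big)
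\]
with $H+\lceil\log_2\log_2T\rceil$ estimation calls and $O(H+\log\log T)$ planning calls (Theorem~\ref{thm:main} and Corollary~\ref{cor:known}). Linear MDPs are the case $B=d$. Low-rank MDPs with unknown features and $A$ actions are the case $B=A$. For tabular MDPs, the bound improves on \cite{qhs,hqs} in the number of calls and in each of $H$, $S$ and $A$. Stochastic contexts are allowed throughout, with planning calls counted per context.

This result uses the Hellinger density-estimation oracle that \cite{hqs} use for tabular MDPs. For linear MDPs they use an $L^2$ regression oracle instead, and we show that the difference matters. Under their assumptions and with their oracle, we improve $T^{3/4}$ to $T^{2/3}$ at the same order of oracle calls (Corollary~\ref{cor:l2}). No black-box reduction to that oracle has a smaller exponent (Theorem~\ref{thm:lower}).

\paragraph{Paper Structure.}
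Sections~\ref{sec:setup}, \ref{sec:alg} and~\ref{sec:theory} give the model, the algorithm and the guarantees for density estimation. Sections~\ref{sec:setup2}, \ref{sec:alg2} and~\ref{sec:theory2} do the same for $L^2$ regression. Complete proofs are in the Appendix.

\section{Related Works}
\paragraph{Oracle-based reinforcement learning}
Reductions from contextual bandits to offline regression are developed in \cite{falcon,xuzeevi,qinzhang}. For contextual MDPs, $\sqrt T$ regret is known with online estimation \cite{fkqr} and with $O(T)$ offline calls \cite{deng,levy,minimaxcmdp}. In particular, \cite{levy} attains the optimal dependence on $S$ and $A$, which we do not. For low-rank MDPs, Huang and Cheng \cite{huangcheng} obtain near-optimal PAC bounds, with a number of likelihood maximizations of order $1/\epsilon^2$ for accuracy $\epsilon$. Table~\ref{tab} compares the reductions that make few calls.

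\begin{table}[h]
\caption{Guarantees for finite $\cM$, known $T$ and values in $[0,1]$. Logarithmic factors and powers of $\log|\cM|$ are omitted from the regret. Planning calls are per context. The constant $c_\cM$ is defined in Section~\ref{sec:setup2}.}
\label{tab}
\vspace{0.4em}
\centering
\resizebox{\linewidth}{!}{%
\begin{tabular}{ccccc}
\hline
Paper & Regret & Estimation oracle \& calls & Planning calls & Model type\\ \hline
\cite{qhs} & $\sqrt{H^7S^4A^3T}$ & density, $O(H\log\log T)$ & $O(HS^2A\log\log T)$ & contextual tabular\\
\cite{hqs} & $\sqrt{H^{11}S^{12}A^{12}T}$ & density, $O(H\log\log T)$ & $O(H\log\log T)$ & tabular\\
\cite{hqs} & $c_\cM^5H^{11/2}d^2\,T^{3/4}$ & $L^2$, $O(H\log\log T)$ & $O(H\log\log T)$ & summable linear\\ \hline
\textbf{This work} & $\sqrt{H^5S^3AT}$ & density, $H+\lceil\log_2\log_2T\rceil$ & $O(H+\log\log T)$ & contextual tabular\\
\textbf{This work} & $\sqrt{H^5d^4T}$ & density, $H+\lceil\log_2\log_2T\rceil$ & $O(H+\log\log T)$ & contextual linear\\
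\textbf{This work} & $\sqrt{H^5d^3AT}$ & density, $H+\lceil\log_2\log_2T\rceil$ & $O(H+\log\log T)$ & contextual low-rank\\
\textbf{This work} & $c_\cM^{2/3}H^{14/3}d^2\,T^{2/3}$ & $L^2$, $O(H\log\log T)$ & $O(H\log\log T)$ & summable linear\\ \hline
\end{tabular}}
\end{table}

\paragraph{Learning in few batches}
For tabular MDPs without contexts, Zhang, Jiang, Zhou and Ji \cite{zjzj} obtain near-minimax regret in $O(H+\log\log T)$ batches, using count-based confidence regions. We take from them the plan of exploring layer by layer first and then refining all layers together. Their Theorem~2 states that a tabular algorithm with batch lengths fixed in advance and regret $O(\mathrm{poly}(S,A,H)\sqrt T)$ needs $\Omega(H/\log_AT+\log\log T)$ batches. Our number of batches matches this expression up to the factor $\log_AT$ in the first term.

For linear MDPs, $\sqrt T$ regret is possible without a model class using $O(dH\log T)$ policy switches \cite{gao,wzg}. Algorithms with $H$ deployments \cite{huang22,qiaowang,zhang25} have PAC guarantees, which yield at best $T^{2/3}$ regret through explore-then-commit. We know of no earlier $\sqrt T$ bound for linear or low-rank MDPs, with polynomial dependence on the other parameters, that uses $O(H+\log\log T)$ batches.

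\paragraph{Log-determinant designs and truncated occupancies}
Our designs go back to Kiefer and Wolfowitz \cite{kw}. Their reward-penalized form appears in \cite{fgmz,xuzeevi}, and related designs over policies appear in \cite{fkqr}. Trusted occupancy measures come from \cite{qhs,hqs}, and the induction over epochs follows \cite{falcon,hqs}. Truncation is also standard in the construction of policy covers \cite{vox,gmr}. Our exploration stage is closest to the work of Huang, Chen and Jiang \cite{hcj}, who clip occupancies recursively against the data distribution and cover the clipped occupancies with spanners. The main new ingredients are a second-order error bound for the trusted occupancies (Lemmas~\ref{lem:transfer} and~\ref{lem:exit}) and a design that uses this bound to reuse them in all later epochs (Lemma~\ref{lem:epoch}).

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. For a measure $\omega$ and a kernel $P$, put $\omega(f)=\int f\,d\omega$ and $Pf(s,a)=\int f(s')P(ds'\mid s,a)$. For distributions with densities $p$ and $q$, put $\TV=\frac12\int|p-q|$ and $\Hel^2=\int(\sqrt p-\sqrt q)^2$.

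\section{Low-Rank MDP Model Setup}\label{sec:setup}
The state space $\cS$ and the action space $\cA$ may be infinite. In each of $T$ episodes, the learner observes a context $c$, drawn i.i.d.\ from an unknown distribution, and chooses a randomized Markov policy $\pi=(\pi^1,\dots,\pi^H)$. The episode starts at a fixed state $s^1$. At layer $h$ the learner plays $a^h\sim\pi^h(s^h)$, and the pair $(R^h,s^{h+1})\in[0,1]\times\cS$ is drawn from a kernel that depends on $(c,h,s^h,a^h)$.

A model $M$ is a collection of such kernels. We write $P^h_M$ for its transition kernel, $r^h_M$ for its mean reward, and $M(\pi)$ for the law of the trajectory. The true model is $M_*$, and $\PP^{*,\pi},\EE^{*,\pi}$ refer to $M_*(\pi)$. An ordinary MDP is the case of one context. \emph{Every construction is made separately for each context, and we omit $c$ from the notation.}

\begin{assumption}\label{ass:real}
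The learner knows a class $\cM$ that contains $M_*$. In every $M\in\cM$, the expected remaining reward of every policy, from every state and layer, lies in $[0,1]$.
\end{assumption}

\begin{assumption}\label{ass:rank}
There are known integers $d,B\ge1$ and known bounded maps $\psi^h:\cS\times\cA\to\RR^B$ such that, for every $M\in\cM$ and $h\in[H]$:
\begin{itemize}
\item[(i)] the measures $P^h_M(\cdot\mid s,a)$, $(s,a)\in\cS\times\cA$, span a space of dimension at most $d$;
\item[(ii)] for each fixed $s$, both $P^h_M(\cdot\mid s,a)$ and $r^h_M(s,a)$ are linear functions of $\psi^h(s,a)$.
\end{itemize}
\end{assumption}

The linear functions in (ii) may vary arbitrarily with $s$. A linear MDP \cite{jin} with features $\phi_h$ satisfies the assumption with $\psi^h=\phi_h$ and $B=d$. With $A$ actions, (ii) always holds for one-hot $\psi^h$ and $B=A$. This covers low-rank MDPs with unknown features \cite{flambe} and arbitrary rewards, and tabular MDPs with $d=S$ states.

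We assume that greedy actions exist, and that the policies, suprema and oracle outputs below are measurable in the state and context. Measurability is automatic when these spaces are countable.

\paragraph{Dynamic Programming.}
Let $V^h_M(s;\pi)$ be the value of $\pi$ in $M$, and put $V_M(\pi)=V^1_M(s^1;\pi)$. Let $V^h_M(s)$ and $Q^h_M(s,a)$ be the optimal values. With $\pi_*$ optimal in $M_*$, define
\[
\reg(\pi)=V_{M_*}(\pi_*)-V_{M_*}(\pi),\qquad \Reg(T)=\sum_{t=1}^T\EE_t[\reg(\pi_t)].
\]
As in \cite{qhs,hqs}, $\EE_t$ averages over the context and the policy of episode $t$, given the past.

\paragraph{Meta-policies.}
A meta-policy is a finitely supported distribution over Markov policies, sampled once at the start of each episode. Values, regrets, occupancies and other expectations extend to meta-policies by averaging.

\paragraph{Offline Density Estimation Oracles.}
We use the oracle of \cite{qhs,hqs}.
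\begin{definition}\label{def:oracle}
Fix a context-dependent meta-policy $p$ and a confidence level $\delta$. The oracle receives $n$ i.i.d.\ episodes generated by $p$, each labeled with its context and policy. It returns $\hat M\in\cM$ such that, with probability at least $1-\delta$,
\[
\EE_c\,\EE_{\pi\sim p}\,\Hel^2\big(\hat M(\pi),M_*(\pi)\big)\le\cE^\delta(n).
\]
\end{definition}
For finite $\cM$, maximum likelihood gives $\cE^\delta(n)=2\log(|\cM|/\delta)/n$ (Lemma~\ref{lem:mle}). Suppose that $\cM$ specifies only mean rewards, and that the reward and next state are conditionally independent given $(c,s,a)$. Then replacing each $R^h$ by a Bernoulli variable of mean $R^h$ makes the likelihood well specified without enlarging $\cM$.

\paragraph{Policy Optimization Oracles.}
As in \cite{hqs}, one planning call either solves an estimated MDP or maximizes an estimated value plus a log-determinant over mixtures of policies. For the second kind of call, the following approximate optimality condition is enough.
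\begin{definition}\label{def:design}
Let $\cX$ be a set with bounded vectors $z_x\in\RR^D$ and bounded costs $g(x)\ge0$. For a finitely supported distribution $p$ on $\cX$, put $\Sigma_p=\EE_{y\sim p}[z_yz_y^\top]$. We call $p$ a \emph{design} for $(z,g)$ if, for all $x\in\cX$, the vector $z_x$ lies in the range of $\Sigma_p$ and
\begin{equation}\label{eq:design}
z_x^\top\Sigma_p^\dagger z_x+\EE_{p}[g]\le 2D+g(x).
\end{equation}
\end{definition}
Designs always exist. Every maximizer of $\log\det\Sigma_p-\EE_p[g]$ is a design, where the determinant is taken on the span of the $z_x$ (Lemma~\ref{lem:design}).

We also use designs over the actions at one state. They are part of the description of an executed policy, and each episode evaluates one of them at a single state. We do not count this $B$-dimensional computation as a planning call. For one-hot $\psi^h$ it is inverse gap weighting.

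\section{Double-Oracle-Efficient Reinforcement Learning: Density Oracle}\label{sec:alg}
Subsection~\ref{sub:overview} gives the structure of the algorithm, and Subsection~\ref{sub:construction} defines its two components.

\subsection{Algorithm Design}\label{sub:overview}
Epoch $m$ has deterministic parameters $k_m$, $n_m$ and $\eta_m$, where $k_1>0$ and $1=\eta_1\ge\eta_2\ge\dots>0$. If $k_m>0$, the epoch begins with a \emph{sweep}: $H$ segments of $k_m$ episodes that learn, layer by layer, how to reach states. The epoch then plays one meta-policy for $n_m$ episodes and fits one model $\hat M_m$ for all layers. When $T$ is known, only the first epoch contains a sweep.

For $m\ge1$, let $\hat\pi_m$ be greedy in $\hat M_m$ at every state, and define the estimated gaps and regret by
\[
\hat g^h_m(s,a)=V^h_{\hat M_m}(s)-Q^h_{\hat M_m}(s,a),\qquad
\hreg_m(\pi)=V_{\hat M_m}(\hat\pi_m)-V_{\hat M_m}(\pi).
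\]
Both lie in $[0,1]$. Set $\hat g_0^h=0$ and $\hreg_0=0$, and let $\hat\pi_0$ be arbitrary. For Markov policies $\nu$ and $q$, the policy $\nu[h,q]$ of epoch $m$ follows $\nu$ before layer $h$, follows $q$ at layer $h$, and follows $\hat\pi_{m-1}$ afterwards.

\begin{algorithm}[h]
\caption{Sweep and refine with a density oracle}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE parameters $(k_m,n_m,\eta_m)_{m\ge1}$ and confidence $\delta\in(0,1/2)$.
\FOR{epoch $m=1,2,\dots$, stopping after episode $T$}
\STATE Use confidence $\delta_m=\delta/(2(H+1)m^2)$ in the estimation calls of this epoch.
\STATE If $m\ge2$, solve $\hat M_{m-1}$ to obtain $\hat\pi_{m-1}$ and $\hat g_{m-1}$.
\STATE If $k_m>0$, run a sweep (Definition~\ref{def:sweep}) over all meta-policies, with action rule $u$ and length $k_m$. Otherwise keep the trusted occupancies of the latest sweep.
\STATE Compute the design $p_m$ of Definition~\ref{def:refine}.
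\STATE For $n_m$ episodes, draw $(\nu,h)\sim p_m$ and execute $\nu[h,q_{\theta(\nu)}]$.
\STATE Call the estimation oracle on these $n_m$ episodes to obtain $\hat M_m$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Per-Epoch Detailed Construction: Density Oracle}\label{sub:construction}
We need two action rules. At each state $s$ and layer $h$:
\begin{itemize}
\item $u^h(s)$ is a design for the vectors $\psi^h(s,a)$ with zero cost;
\item for $\theta>0$, $q^h_\theta(s)$ is a design for the same vectors with cost $HB\,\hat g^h_{m-1}(s,a)/\theta$.
\end{itemize}

At each layer, a sweep predicts the state distribution of its exploration policy from the kernels fitted earlier. It then executes that policy, and discards the states whose predicted mass the new fit does not confirm.

\begin{definition}[Sweep]\label{def:sweep}
The inputs are a convex set $\Pi$ of meta-policies, an action rule $q$ and a length $k$. Set $\tom^1_\pi=\delta_{s^1}$ for every Markov policy $\pi$. For $h=1,\dots,H$, do the following.
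\begin{enumerate}
\item Compute a design $p^h$ for the vectors $\tom^h_p$, $p\in\Pi$, with zero cost. It is a mixture of elements of $\Pi$, so we regard it as an element of $\Pi$.
\item For $k$ episodes, draw $\nu\sim p^h$ and execute $\nu[h,q]$. Call the estimation oracle on these episodes to obtain $\tilde M^h$. Let $\tilde P^h$ be its transition kernel at layer $h$, and let $\hat\rho^h$ be the law of $s^h$ under $p^h$ in $\tilde M^h$.
\item Define the trusted set and the next trusted occupancies by
\[
G^h=\{s:\tom^h_{p^h}(s)\le4\hat\rho^h(s)\},\qquad
\tom^{h+1}_\pi=\int_{G^h}\tom^h_\pi(ds)\,\EE_{a\sim\pi^h(s)}\tilde P^h(\cdot\mid s,a).
\]
The first expression compares densities with respect to the sum of the two measures.
\end{enumerate}
\end{definition}
By Assumption~\ref{ass:rank}(i), the measures $\tom^h_\pi$ for a fixed $h$ lie in a known space of dimension at most $d$. We identify them with their coordinate vectors in $\RR^d$, which are bounded. The set $G^h$ involves no threshold on the mass of an individual state. For this reason we need neither countability nor summability.

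The second component explores all layers at once. It treats policies separately according to the scale of their estimated regret.

\begin{definition}[Refinement design]\label{def:refine}
Let $J_m=1+\lceil\log_2(1/\eta_m)\rceil$. The \emph{levels} are the numbers $2^j\eta_m$ with $0\le j<J_m$. Let $\theta(\nu)$ be the smallest level that is at least $\hreg_{m-1}(\nu)$.

Put $D_m=HdJ_m$, and split $\RR^{D_m}$ into $d$-dimensional blocks indexed by a layer and a level. For a Markov policy $\nu$ and $h\in[H]$, let $z_{(\nu,h)}$ equal $\tom^h_\nu$ in block $(h,\theta(\nu))$ and zero elsewhere. Then $p_m$ is a design for these vectors with cost $D_m\hreg_{m-1}(\nu)/\eta_m$.
\end{definition}
The corresponding planning objective is $\EE_{(\nu,h)\sim p}V_{\hat M_{m-1}}(\nu)+(\eta_m/D_m)\log\det\Sigma_p$, without the first term when $m=1$. We write $\sigma_m$ for the meta-policy that executes $\nu[h,q_{\theta(\nu)}]$ with $(\nu,h)\sim p_m$. By construction,
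\begin{equation}\label{eq:levels}
\max\{\eta_m,\hreg_{m-1}(\nu)\}\le\theta(\nu)\le\min\{2,\ \eta_m+2\hreg_{m-1}(\nu)\}.
\end{equation}

\section{Theoretical Guarantees: Density Oracle}\label{sec:theory}
The lemmas of Subsection~\ref{sub:perepoch} are deterministic statements about one context. Subsection~\ref{sub:regret} averages them over contexts and applies the oracle guarantee.

\subsection{Per-Epoch Theoretical Analysis}\label{sub:perepoch}
We begin with the coverage provided by a sweep.
\begin{lemma}\label{lem:cover}
In any sweep, for all $p\in\Pi$ and $h\in[H]$, we have $\tom^h_p\le2d\,\tom^h_{p^h}$ as measures. Hence $\tom^h_p\le8d\,\hat\rho^h$ on $G^h$.
\end{lemma}

Let $\omega^h_\pi$ be the counterpart of $\tom^h_\pi$ under the true dynamics:
\[
\omega^h_\pi(E)=\PP^{*,\pi}\big(s^h\in E,\ s^j\in G^j\text{ for all }j<h\big).
\]
For a sweep of Algorithm~\ref{alg:main}, define its errors in the given context by
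\[
\epsilon^h=\EE_{\nu\sim p^h}\Hel^2\big(\tilde M^h(\nu[h,u]),M_*(\nu[h,u])\big),\qquad
\kappa=256HdB\sum_{h=1}^H\epsilon^h.
\]
The next lemma compares the two occupancies. The point is that $f^2$ appears on the right, and that $\kappa$ is a \emph{squared} Hellinger error.
\begin{lemma}\label{lem:transfer}
For every $h\in[H]$, Markov policy $\pi$, function $f:\cS\to[0,1]$ and $t\ge1$,
\[
\big|\tom^h_\pi(f)-\omega^h_\pi(f)\big|\le\frac1t\sup_{\pi'}\tom^h_{\pi'}(f^2)+t\kappa.
\]
\end{lemma}
Applied to the discarded states, it shows that every policy rarely meets them.
\begin{lemma}\label{lem:exit}
For every Markov policy $\pi$, we have $\PP^{*,\pi}(s^h\notin G^h\text{ for some }h\in[H])\le133Hd^2\kappa$.
\end{lemma}
With maximum likelihood, a sweep of length about $\sqrt T$ guarantees total variation error only of order $T^{-1/4}$. However, $\kappa$ is of order $T^{-1/2}$, which we can afford in each of the $T$ episodes. This is why one sweep suffices.

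The executed policies have small estimated regret.
\begin{lemma}\label{lem:pseudo}
For all $\nu$, $h$ and $\theta>0$, we have $\hreg_{m-1}(\nu[h,q_\theta])\le\hreg_{m-1}(\nu)+2\theta/H$. Moreover, $\EE_{p_m}[\theta(\nu)]\le5\eta_m$ and $\hreg_{m-1}(\sigma_m)\le12\eta_m$.
\end{lemma}

We measure the accuracy of $\hat M_m$ by
\begin{gather*}
\ell^h_m(s,a)=\tfrac12\TV\big(P^h_{\hat M_m}(\cdot\mid s,a),P^h_*(\cdot\mid s,a)\big)+\tfrac12\big|r^h_{\hat M_m}(s,a)-r^h_*(s,a)\big|\in[0,1],\\
\Err_m(\pi)=2\sum_{h=1}^H\EE^{*,\pi}\ell^h_m(s^h,a^h),\qquad
b_m=\sup_\pi\big\{\Err_m(\pi)-\tfrac12\reg(\pi)\big\},
\end{gather*}
with $\Err_0=0$ and $b_0=0$. The quantity $\Err_m(\pi)$ bounds the error in the estimated value of $\pi$ (Lemma~\ref{lem:calib}). Finally, put $\epsilon_m=\EE_{\pi\sim\sigma_m}\Hel^2(\hat M_m(\pi),M_*(\pi))$.

\begin{lemma}\label{lem:epoch}
Let $\kappa$ belong to the sweep in use during epoch $m$. For all $\lambda\in(0,1/5]$ and all Markov policies $\pi$,
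\[
\Err_m(\pi)\le2\lambda\big(5\hreg_{m-1}(\pi)+\Err_{m-1}(\pi)+2\eta_m\big)
+\frac{96H^2dBJ_m\epsilon_m}{\lambda\eta_m}+268Hd(Hd+J_m)\kappa.
\]
\end{lemma}

\paragraph{Proof Sketch of Lemma~\ref{lem:epoch}}
The action design bounds $\ell^h_m$ by a small multiple of the estimated gap and level, plus a function $f_\theta$ of the state alone. The refinement design expresses $\tom^h_\pi(f_\theta)$ through executed policies of the same level. Lemma~\ref{lem:transfer} then passes to the true dynamics, where the oracle controls $f_\theta$. We choose these functions so that $f_\theta^2\le f_{\theta'}$ for all levels $\theta,\theta'$. The $f^2$ term can therefore be absorbed into the quantity being bounded.

\subsection{Regret Analysis}\label{sub:regret}
\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:real} and~\ref{ass:rank} hold. Let $j(m)$ be the last epoch $j\le m$ with $k_j>0$, and suppose that, for every epoch $m$ that is followed by another,
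\begin{equation}\label{eq:cond}
\eta_{m+1}^2\ge H^2dBJ_m\,\cE^{\delta_m}(n_m),\qquad
\eta_{m+1}\ge H^3d^2B(Hd+J_m)\,\cE^{\delta_{j(m)}}(k_{j(m)}).
\end{equation}
Then, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg(T)\lesssim\sum_{m=1}^N(Hk_m+n_m\eta_m),
\]
where $N$ is the number of epochs started. If $N_0$ of them contain a sweep, the algorithm makes at most $HN_0+N-1$ estimation calls in total, and at most $HN_0+2N-1$ planning calls per context.
\end{theorem}

\paragraph{Proof Sketch of Theorem~\ref{thm:main}}
Take $\lambda=\eta_{m+1}/(50\eta_m)$ in Lemma~\ref{lem:epoch}. This gives a contracting recursion for $b_m/\eta_{m+1}$ that is linear in the oracle errors. It can therefore be averaged over contexts, and gives $\EE_cb_m\lesssim\eta_{m+1}$. Lemma~\ref{lem:pseudo} then bounds the average regret of $\sigma_m$ by $O(\eta_m)$.

\begin{corollary}\label{cor:known}
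Let $\cM$ be finite, let $T\ge4$ be known, and use maximum likelihood. Put
\[
N=1+\lceil\log_2\log_2T\rceil,\qquad \Lambda=2H^4d^2B(Hd+2+\log_2T)\log(|\cM|/\delta_N).
\]
Assume $\Lambda<T$, since otherwise the regret bound below is trivial. Choose $k_1=\lceil\sqrt{\Lambda T}/H\rceil$, $k_m=0$ for $m\ge2$, and
\[
\eta_m=(\Lambda/T)^{1/2-2^{-m}},\qquad n_m=\lceil\sqrt{\Lambda T}/\eta_m\rceil.
\]
Then, with probability at least $1-\delta$,
\[
\Reg(T)\lesssim N\sqrt{\Lambda T}=\tilde O\Big(\sqrt{H^5d^3B\,T\log(|\cM|/\delta)}\Big).
\]
There are at most $H+\lceil\log_2\log_2T\rceil$ estimation calls, and at most $H+2\lceil\log_2\log_2T\rceil+1$ planning calls per context.
\end{corollary}

\begin{corollary}\label{cor:unknown}
Let $\cM$ be finite, let $T$ be unknown, and use maximum likelihood. Choose
\[
\Lambda_m=2H^4d^2B(Hd+m)\log(|\cM|/\delta_m),\quad \eta_m=2^{1-m},\quad n_m=\lceil4^m\Lambda_m\rceil,\quad k_m=\lceil2^m\Lambda_m/H\rceil.
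\]
Then, with probability at least $1-\delta$, we have $\Reg(T)=\tilde O(\sqrt{H^5d^3B\,T\log(|\cM|/\delta)})$ for all $T$. Both call counts are $O(H\log T)$.
\end{corollary}

\section{Linear MDP Model Setup: Regression Oracle}\label{sec:setup2}
We now work under the hypotheses of the linear-MDP theorem of \cite{hqs}. There is one context, and $\cS$ is countable. Every $M\in\cM$ has $P^h_M(s'\mid s,a)=\langle\phi_h(s,a),\mu_M^{h+1}(s')\rangle$ and mean rewards linear in $\phi_h$. The features $\phi_h(s,a)\in\RR^d$ are known and have norm at most one. Thus Assumption~\ref{ass:rank} holds with $\psi^h=\phi_h$ and $B=d$.

\begin{assumption}\label{ass:sum}
Assumption~\ref{ass:real} holds, and its normalization also holds for models whose layers are taken from different members of $\cM$. There is a known $c_\cM\ge1$ with $\sum_{s'}\|\mu_M^{h+1}(s')\|_2^{1/2}\le c_\cM$ for all $M\in\cM$ and $h\in[H]$.
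\end{assumption}

\begin{definition}\label{def:l2}
Given $n$ i.i.d.\ episodes of a meta-policy $p$, a regression oracle returns $\hat M\in\cM$ such that, with probability at least $1-\delta$, for all $h\in[H]$,
\[
\EE^{*,p}\Big[\big\|(P^h_{\hat M}-P^h_*)(\cdot\mid s^h,a^h)\big\|_2^2+(r^h_{\hat M}-r^h_*)^2(s^h,a^h)\Big]\le\cE_2^\delta(n).
\]
The norm is taken with respect to counting measure on $\cS$.
\end{definition}
For finite $\cM$, least squares achieves $\cE^\delta_2(n)=40H\log(|\cM|/\delta)/n$ \cite[Appendix~A]{hqs}.

\section{Double-Oracle-Efficient Reinforcement Learning: Regression Oracle}\label{sec:alg2}
A regression oracle does not guarantee a $1/n$ rate in squared Hellinger distance. We therefore sweep in every epoch, and keep the sweeps cheap by restricting them to meta-policies of small estimated regret. The parameters again satisfy $1=\eta_1\ge\eta_2\ge\dots>0$. The notation $\delta_m$, $\hreg_m$, $q_\theta$, $\ell^h_m$, $\Err_m$ and $b_m$ is unchanged.

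\begin{algorithm}[h]
\caption{Restricted sweeps with a regression oracle}\label{alg:l2}
\begin{algorithmic}[1]
\REQUIRE parameters $(n_m,\eta_m)_{m\ge1}$ and confidence $\delta\in(0,1/2)$.
\FOR{epoch $m=1,2,\dots$, stopping after episode $T$}
\STATE If $m\ge2$, solve $\hat M_{m-1}$ to obtain $\hat\pi_{m-1}$ and $\hat g_{m-1}$.
\STATE Run a sweep with $\Pi=\{p:\hreg_{m-1}(p)\le\eta_m\}$, action rule $q_{\eta_m}$ and length $n_m$, calling the regression oracle at confidence $\delta_m$.
\STATE Form $\hat M_m$ by taking its layer $h$ from $\tilde M^h$, for each $h\in[H]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees: Regression Oracle}\label{sec:theory2}
\subsection{Per-Epoch Theoretical Analysis}
Put $\xi_m=(c_\cM^2\cE_2^{\delta_m}(n_m))^{1/3}>0$. This is the scale of total variation error that the oracle guarantees under Assumption~\ref{ass:sum}.
\begin{lemma}\label{lem:l2}
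Suppose that the $H$ oracle guarantees of epoch $m$ hold, that $b_{m-1}\le\eta_m$, and that
\begin{equation}\label{eq:cond2}
\eta_{m+1}\ge4200H^4d^2\xi_m.
\end{equation}
Then $b_m\le\eta_{m+1}$.
\end{lemma}

\subsection{Regret Analysis}
\begin{theorem}\label{thm:l2}
In the setting of Section~\ref{sec:setup2}, suppose that \eqref{eq:cond2} holds for every epoch that is followed by another. With probability at least $1-\delta$, Algorithm~\ref{alg:l2} satisfies
\[
\Reg(T)\le10H\sum_{m=1}^Nn_m\eta_m,
\]
where $N$ is the number of epochs started. It makes at most $HN$ estimation calls and $(H+1)N$ planning calls.
\end{theorem}

\begin{corollary}\label{cor:l2}
Let $\cM$ be finite and use least squares. With the schedules given in Appendix~\ref{app:l2}, with probability at least $1-\delta$,
\[
\Reg(T)=\tilde O\big(c_\cM^{2/3}H^{14/3}d^2\,T^{2/3}\log^{1/3}(|\cM|/\delta)\big).
\]
Each oracle is called $O(H\log\log T)$ times if $T$ is known, and $O(H\log T)$ times otherwise.
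\end{corollary}

Call an algorithm a \emph{black-box reduction} if it calls the estimation oracle on a fixed schedule, and its choice of policy depends on past trajectories only through the returned models. The algorithms of \cite{hqs} and both of ours have this form.

\begin{theorem}\label{thm:lower}
For every $T\ge1$, there are a class of two linear MDPs satisfying Assumption~\ref{ass:sum} with $H=d=2$ and $c_\cM=4$, and a regression oracle with $\cE_2^\delta(n)=40H\log(|\cM|/\delta)/n$, with the following property. Every black-box reduction to this oracle has expected regret at least $T^{2/3}/5$ in one of the two MDPs, however many calls it makes.
\end{theorem}

\section{Discussion}
With a density-estimation oracle, $\sqrt T$ regret is attainable in linear and low-rank MDPs with $O(H+\log\log T)$ oracle calls. With the $L^2$ regression oracle of \cite{hqs}, the best exponent for a black-box reduction is $2/3$.

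Several questions remain. We do not claim that the factor $H^5d^3B$ is optimal. For unknown $T$ our call count is $O(H\log T)$, as in \cite{hqs}, and we do not know whether it can be made additive. Like that work, we count oracle calls and do not claim that the planning problems are solvable in polynomial time. Finally, our bounds depend on the estimation rate of a model class. It remains open whether $O(H+\log\log T)$ batches suffice for $\sqrt T$ regret over all linear MDPs with given features.

\appendix

\section{Mathematical Tools}
The tools in this section are standard. We include proofs to fix the constants.

\begin{lemma}[Maximum likelihood]\label{lem:mle}
For finite $\cM$, maximum likelihood satisfies Definition~\ref{def:oracle} with $\cE^\delta(n)=2\log(|\cM|/\delta)/n$.
\end{lemma}
\begin{proof}
Let $M$ have averaged squared Hellinger error $x$. The square root of its likelihood ratio against $M_*$ has expectation $(1-x/2)^n\le e^{-nx/2}$. By Markov's inequality, this bounds the probability that $M$ is selected. Take a union bound over the models with $x>\cE^\delta(n)$.
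\end{proof}

\begin{lemma}[Hellinger inequalities]\label{lem:hel}
Let $P,Q$ be distributions, and let $f$ take values in $[0,1]$.
\begin{itemize}
\item[(a)] $|P(f)-Q(f)|\le\Hel(P,Q)\sqrt{2(P+Q)(f^2)}$ and $\TV(P,Q)\le\Hel(P,Q)$.
\item[(b)] $P(f)\le2Q(f)+2\Hel^2(P,Q)$.
\item[(c)] If $P,Q$ are laws of a pair $(X,Y)$, then $\EE_{X\sim P_X}\Hel^2(P_{Y|X},Q_{Y|X})\le4\Hel^2(P,Q)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), use $|p-q|\le|\sqrt p-\sqrt q|\sqrt{2(p+q)}$ and Cauchy--Schwarz. For (b), use $p\le2q+2(\sqrt p-\sqrt q)^2$. In (c), the square root of the left side is $\Hel(P,P_XQ_{Y|X})$. By the triangle inequality and data processing, it is at most $\Hel(P,Q)+\Hel(Q_X,P_X)\le2\Hel(P,Q)$.
\end{proof}

\begin{lemma}[Designs]\label{lem:design}
In Definition~\ref{def:design}, a design exists, and every maximizer of $\log\det\Sigma_p-\EE_p[g]$ is one. For a design $p$, the kernel $K(x,y)=z_x^\top\Sigma_p^\dagger z_y$ satisfies
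\[
z_x=\EE_{y\sim p}[K(x,y)z_y],\qquad
\EE_{y\sim p}K(x,y)^2=K(x,x)\le2D+g(x),\qquad
K(x,y)^2\le K(x,x)K(y,y).
\]
\end{lemma}
\begin{proof}
Work in the span of the $z_x$, of dimension $D'\le D$. If $D'=0$, any $p$ with $\EE_p[g]\le\inf g+1$ is a design. Otherwise a maximizer $p$ has invertible $\Sigma_p$. Its directional derivative towards the point mass at $x$ is nonpositive, which means
\[
z_x^\top\Sigma_p^{-1}z_x+\EE_p[g]\le D'+g(x).
\]
For existence, first replace $\{(z_x,g(x))\}$ by its closure, which is compact. The attainable pairs $(\Sigma_p,\EE_p[g])$ then form the convex hull of a compact set, so a finitely supported maximizer exists. Move its atoms to nearby points of the original set. Since the $z_x$ are bounded, a small enough move changes the left side of the display by at most one, uniformly in $x$. As $D'+1\le2D$, the result is a design.

The two identities follow from $\Sigma_p\Sigma_p^\dagger z_x=z_x$. The last inequality is Cauchy--Schwarz.
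\end{proof}

\begin{lemma}[Simulation and calibration]\label{lem:calib}
For both algorithms, every $m\ge1$ and every policy or meta-policy $\pi$,
\begin{align}
|V_{\hat M_m}(\pi)-V_{M_*}(\pi)|&\le\Err_m(\pi),\label{eq:sim}\\
\textstyle\sum_h\EE^{*,\pi}\hat g^h_m(s^h,a^h)&\le\hreg_m(\pi)+\Err_m(\pi),\label{eq:gap}\\
\hreg_m(\pi)&\le\tfrac32\reg(\pi)+2b_m,\label{eq:cal1}\\
\reg(\pi)&\le2\hreg_m(\pi)+4b_m.\label{eq:cal2}
\end{align}
Inequalities \eqref{eq:gap} and \eqref{eq:cal1} also hold for $m=0$.
\end{lemma}
\begin{proof}
The case $m=0$ is immediate. By averaging, it suffices to treat a Markov policy. Hats refer to $\hat M_m$. Telescoping gives
\[
\hat V(\pi)-V_{M_*}(\pi)=\sum_h\EE^{*,\pi}\big[\hat r^h-r_*^h+(\hat P^h-P^h_*)\hat V^{h+1}(\cdot\,;\pi)\big].
\]
Values lie in $[0,1]$, so \eqref{eq:sim} follows.

The function $U^h=\hat V^h-\hat V^h(\cdot\,;\pi)$ also lies in $[0,1]$, and
\[
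U^h(s)=\EE_{a\sim\pi^h(s)}\big[\hat g^h_m+\hat P^hU^{h+1}\big](s,a)\ge\EE_{a\sim\pi^h(s)}\big[\hat g^h_m+P_*^hU^{h+1}-2\ell^h_m\big](s,a).
\]
Take $\EE^{*,\pi}$ and sum over $h$. Since $U^1(s^1)=\hreg_m(\pi)$ and $U^{H+1}=0$, this gives \eqref{eq:gap}.

Finally, \eqref{eq:sim} and $\Err_m\le\frac12\reg+b_m$ give
\begin{align*}
\hreg_m(\pi)&\le\reg(\pi)-\reg(\hat\pi_m)+\Err_m(\pi)+\Err_m(\hat\pi_m)\le\tfrac32\reg(\pi)+2b_m,\\
\reg(\pi)&\le\hreg_m(\pi)+\Err_m(\pi)+\Err_m(\pi_*)\le\hreg_m(\pi)+\tfrac12\reg(\pi)+2b_m.
\end{align*}
These prove \eqref{eq:cal1} and \eqref{eq:cal2}.
\end{proof}

\begin{lemma}[Extrapolation over actions]\label{lem:action}
In epoch $m$, put $e^h_\theta(s)=\EE_{a'\sim q^h_\theta(s)}\ell^h_m(s,a')^2$. For every action $a$,
\[
\ell^h_m(s,a)^2\le\Big(\frac{2\theta}H+\hat g^h_{m-1}(s,a)\Big)\frac{HB\,e^h_\theta(s)}{\theta}.
\]
Hence, for every $\lambda>0$,
\[
\ell^h_m(s,a)\le\lambda\Big(\frac{2\theta}H+\hat g^h_{m-1}(s,a)\Big)+\frac{HB\,e^h_\theta(s)}{\lambda\theta}.
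\]
\end{lemma}
\begin{proof}
Let $K$ be the kernel of the design $q^h_\theta(s)$. By Assumption~\ref{ass:rank}(ii), the relation $\psi^h(s,a)=\EE_{a'}[K(a,a')\psi^h(s,a')]$ carries over to the transitions and mean rewards of both models. The triangle inequality gives $\ell^h_m(s,a)\le\EE_{a'}[|K(a,a')|\,\ell^h_m(s,a')]$. Now use Cauchy--Schwarz and $K(a,a)\le2B+HB\hat g^h_{m-1}(s,a)/\theta$. The second claim follows from $\sqrt{xy}\le\lambda x+y/\lambda$.
\end{proof}

\section{Proofs in Subsection~\ref{sub:perepoch}}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The design $p^h$ has zero cost, so its kernel satisfies $|K|\le2d$. Since occupancies are nonnegative measures,
\[
\tom^h_p=\EE_{p'\sim p^h}[K(p,p')\,\tom^h_{p'}]\le2d\,\tom^h_{p^h}.
\]
The second claim follows from the definition of $G^h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
\emph{Step 1: error on trusted states.} Put
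\[
\zeta^j(s)=\EE_{a\sim u^j(s)}\Hel^2\big(\tilde P^j(\cdot\mid s,a),P^j_*(\cdot\mid s,a)\big).
\]
Apply Lemma~\ref{lem:hel}(c) with $X=(s^j,a^j)$ and $Y=s^{j+1}$. Take $P$ to be their law under $\tilde M^j(\nu[j,u])$, and $Q$ their true law. Data processing and averaging over $\nu\sim p^j$ give $\hat\rho^j(\zeta^j)\le4\epsilon^j$. By Lemma~\ref{lem:cover}, for every $\pi$,
\begin{equation}\label{eq:trustederr}
\int_{G^j}\zeta^j(s)\,\tom^j_\pi(ds)\le32d\,\epsilon^j.
\end{equation}

\emph{Step 2: hybrid occupancies.} Fix $h$. For $j\in[h]$, run $\pi$ with the kernels $\tilde P^i$ at layers $i<j$ and $P^i_*$ at layers $i\ge j$. Let $\omega^{h,j}_\pi$ be the law of $s^h$, restricted to the event that $s^i\in G^i$ for all $i<h$. Then $\omega^{h,1}_\pi=\omega^h_\pi$ and $\omega^{h,h}_\pi=\tom^h_\pi$. Define
\[
W(f)=\max_{j\in[h]}\sup_{\pi'}\omega^{h,j}_{\pi'}(f).
\]
Fix $j<h$, and let
\[
v(s')=\EE^{*,\pi}\big[f(s^h)\,\II(s^i\in G^i\text{ for }j<i<h)\ \big|\ s^{j+1}=s'\big].
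\]
Define $w$ in the same way with $f^2$ in place of $f$. By Jensen's inequality, $v^2\le w$. Consecutive hybrids differ only at layer $j$, so
\begin{equation}\label{eq:hybrid}
\omega^{h,j+1}_\pi(f)-\omega^{h,j}_\pi(f)=\int_{G^j}\tom^j_\pi(ds)\,\EE_{a\sim\pi^j(s)}\big[(\tilde P^j-P^j_*)v(s,a)\big].
\end{equation}

\emph{Step 3: one hybrid step.} Let $a_s$ maximize $(\tilde P^j+P^j_*)w(s,\cdot)$ over the finite support of $u^j(s)$. Let $K$ be the kernel of that design. By Assumption~\ref{ass:rank}(ii), Lemma~\ref{lem:hel}(a), Cauchy--Schwarz and $\EE_{a'}K(a,a')^2\le2B$, every action $a$ satisfies
\[
\big|(\tilde P^j-P^j_*)v(s,a)\big|
\le\EE_{a'\sim u^j(s)}\Big[|K(a,a')|\,\big|(\tilde P^j-P^j_*)v(s,a')\big|\Big]
\le\sqrt{4B\,\zeta^j(s)\,(\tilde P^j+P^j_*)w(s,a_s)}.
\]
Let $\pi'$ play $a_s$ at layer $j$ and follow $\pi$ at all other layers. Then
\[
\int_{G^j}\tom^j_\pi(ds)\,(\tilde P^j+P^j_*)w(s,a_s)=\omega^{h,j+1}_{\pi'}(f^2)+\omega^{h,j}_{\pi'}(f^2)\le2W(f^2).
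\]
By Cauchy--Schwarz and \eqref{eq:trustederr}, the absolute value of \eqref{eq:hybrid} is at most $\sqrt{256dB\epsilon^jW(f^2)}$. Sum over consecutive hybrids, using $\sum_j\sqrt{\epsilon^j}\le(H\sum_j\epsilon^j)^{1/2}$. This gives
\begin{equation}\label{eq:allhybrids}
\big|\omega^{h,j}_\pi(f)-\tom^h_\pi(f)\big|\le\sqrt{\kappa W(f^2)}\qquad\text{for all $j\in[h]$, all $\pi$ and all $f:\cS\to[0,1]$}.
\end{equation}

\emph{Step 4: removing the hybrids.} Let $F=\sup_{\pi'}\tom^h_{\pi'}(f^2)$. Apply \eqref{eq:allhybrids} to $f^2$ and use $f^4\le f^2$. We obtain $W(f^2)\le F+\sqrt{\kappa W(f^2)}$, and hence $W(f^2)\le2F+\kappa$. Now \eqref{eq:allhybrids} with $j=1$ gives, for $t\ge1$,
\[
\big|\omega^h_\pi(f)-\tom^h_\pi(f)\big|\le\sqrt{\kappa(2F+\kappa)}\le\frac{2F+\kappa}{2t}+\frac{t\kappa}2\le\frac Ft+t\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exit}]
Fix $h$, and put $E=\cS\setminus G^h$ and $y=\tom^h_{p^h}(E)$. The definition of $G^h$ gives $\hat\rho^h(E)\le y/4$. Lemma~\ref{lem:cover} gives $\sup_\pi\tom^h_\pi(E)\le2dy$.

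Let $\rho^h$ be the true law of $s^h$ under $p^h$. By data processing and convexity, $\Hel^2(\rho^h,\hat\rho^h)\le\epsilon^h$. Lemma~\ref{lem:hel}(b) therefore yields
\[
\omega^h_{p^h}(E)\le\rho^h(E)\le y/2+2\epsilon^h.
\]
Apply Lemma~\ref{lem:transfer} with $f=\II_E$ and $t=8d$, and average over $p^h$. This gives
\[
y\le y/2+2\epsilon^h+y/4+8d\kappa.
\]
Thus $y\le8\epsilon^h+32d\kappa\le33d\kappa$. Applying Lemma~\ref{lem:transfer} again with $t=1$, we get
\[
\omega^h_\pi(E)\le4dy+\kappa\le133d^2\kappa\qquad\text{for every }\pi.
\]
The left side is the probability that $h$ is the first layer with $s^h\notin G^h$. Sum over $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pseudo}]
For $m=1$, all estimated regrets vanish and $\theta(\nu)=\eta_1$. For $m\ge2$, $\hreg_{m-1}(\pi)$ is the expectation of $\sum_j\hat g^j_{m-1}(s^j,a^j)$ under $\pi$ in $\hat M_{m-1}$. For $\pi=\nu[h,q_\theta]$, the terms before layer $h$ are those of $\nu$, and the terms after it vanish. Inequality \eqref{eq:design} at a greedy action gives $\EE_{a\sim q^h_\theta(s)}\hat g^h_{m-1}(s,a)\le2\theta/H$. This proves the first claim.

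Inequality \eqref{eq:design} for $p_m$ at $(\hat\pi_{m-1},1)$ gives $\EE_{p_m}\hreg_{m-1}(\nu)\le2\eta_m$. By \eqref{eq:levels}, $\EE_{p_m}\theta(\nu)\le5\eta_m$. Hence $\hreg_{m-1}(\sigma_m)\le2\eta_m+10\eta_m/H\le12\eta_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Write $\eta=\eta_m$ and $D=D_m$.

\emph{Step 1: reduction to functions of the state.} Let $L^h(s)=\sup_a\ell^h_m(s,a)\le1$. For each level $\theta$, define
\[
f^h_\theta(s)=\min\Big\{L^h(s),\ \frac{HB\,e^h_\theta(s)}{\lambda\theta}\Big\}.
\]
By Lemma~\ref{lem:action} and the definition of $L^h$,
\begin{equation}\label{eq:split}
\ell^h_m(s,a)\le\lambda\big(2\theta/H+\hat g^h_{m-1}(s,a)\big)+f^h_\theta(s).
\end{equation}
Since $2\theta/H+\hat g^h_{m-1}\le5\le1/\lambda$, the same lemma gives $(L^h)^2\le f^h_\theta\le L^h$. In particular, $(f^h_\theta)^2\le f^h_{\theta'}$ for any two levels. Put
\[
X^h=\sup_\pi\tom^h_\pi\big(f^h_{\theta(\pi)}\big)\le1.
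\]
Then $\sup_{\pi'}\tom^h_{\pi'}((f^h_\theta)^2)\le X^h$ for every level $\theta$. Lemma~\ref{lem:transfer} therefore gives
\begin{equation}\label{eq:transferf}
\big|\tom^h_\nu(f^h_\theta)-\omega^h_\nu(f^h_\theta)\big|\le X^h/t+t\kappa\qquad\text{for all $\nu$, all levels $\theta$ and all $t\ge1$}.
\end{equation}

\emph{Step 2: what the data control.} Define
\[
Z^h=\EE_{(\nu,j)\sim p_m}\Big[\II(j=h)\,\EE^{*,\nu}e^h_{\theta(\nu)}(s^h)\Big],\qquad
w^h=1+\frac{3D}\eta\,\EE_{(\nu,j)\sim p_m}\big[\II(j=h)\,\theta(\nu)\big].
\]
Lemma~\ref{lem:pseudo} gives $\sum_hw^h\le H+15D\le16D$.

Rewards lie in $[0,1]$, so $\ell^h_m(s,a)$ is at most the total variation distance between the two conditional laws of $(R^h,s^{h+1})$. It is therefore at most their Hellinger distance. Also, $\EE^{*,\nu}e^h_{\theta(\nu)}(s^h)$ is the true expectation of $\ell^h_m(s^h,a^h)^2$ under the executed policy $\nu[h,q_{\theta(\nu)}]$. Apply Lemma~\ref{lem:hel}(c) to each executed policy at its own layer $h$, and average over $p_m$. This gives $\sum_hZ^h\le4\epsilon_m$.

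\emph{Step 3: bounding $X^h$.} Fix $\pi$ and $h$, and put $\theta=\theta(\pi)$ and $x=(\pi,h)$. Let $K$ be the kernel of $p_m$. The matrix $\Sigma_{p_m}$ is block diagonal. Hence $K(x,y)=0$ unless $y$ belongs to
\[
\mathcal Y=\{(\nu,h):\theta(\nu)=\theta\}.
\]
For $y\in\mathcal Y$, inequalities \eqref{eq:design} and \eqref{eq:levels} give $K(y,y)\le3D\theta/\eta$. By Lemma~\ref{lem:design} and Cauchy--Schwarz,
\[
|K(x,y)|\le\frac{3D\theta}\eta\,\II(y\in\mathcal Y),\qquad
\big(\EE_{y\sim p_m}|K(x,y)|\big)^2\le p_m(\mathcal Y)\,\frac{3D\theta}\eta\le w^h.
\]
Use the representation $z_x=\EE_y[K(x,y)z_y]$, and then \eqref{eq:transferf} with $t=2\sqrt{w^h}$. Writing $y=(\nu,j)\sim p_m$, we obtain
\begin{align*}
\tom^h_\pi(f^h_\theta)&=\EE_{y}\big[K(x,y)\,\tom^h_\nu(f^h_\theta)\big]\\
&\le\frac{3D\theta}\eta\,\EE_y\big[\II(y\in\mathcal Y)\,\omega^h_\nu(f^h_\theta)\big]+\sqrt{w^h}\Big(\frac{X^h}t+t\kappa\Big)\\
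&\le\frac{3DHB}{\lambda\eta}Z^h+\frac{X^h}2+2w^h\kappa.
\end{align*}
The last step uses $f^h_\theta\le HBe^h_\theta/(\lambda\theta)$ and the fact that $\omega^h_\nu$ is dominated by the true law of $s^h$. The final expression does not depend on $\pi$. Take the supremum over $\pi$, absorb $X^h/2$, and sum over $h$. By Step~2,
\begin{equation}\label{eq:sumX}
\sum_hX^h\le\frac{24DHB\,\epsilon_m}{\lambda\eta}+64D\kappa.
\end{equation}

\emph{Step 4: conclusion.} Lemma~\ref{lem:exit} and \eqref{eq:transferf} with $t=1$ give
\[
\EE^{*,\pi}f^h_{\theta(\pi)}(s^h)\le\omega^h_\pi\big(f^h_{\theta(\pi)}\big)+133Hd^2\kappa\le2X^h+134Hd^2\kappa.
\]
Take expectations in \eqref{eq:split} with $\theta=\theta(\pi)$, and sum over $h$:
\[
\Err_m(\pi)\le2\lambda\Big(2\theta(\pi)+\sum_h\EE^{*,\pi}\hat g^h_{m-1}(s^h,a^h)\Big)+4\sum_hX^h+268H^2d^2\kappa.
\]
Substituting \eqref{eq:levels}, \eqref{eq:gap}, \eqref{eq:sumX} and $D=HdJ_m$ proves the lemma.
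\end{proof}

\section{Proofs in Subsection~\ref{sub:regret}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the earlier batches, each estimation call receives i.i.d.\ episodes. Since $\sum_m(H+1)\delta_m\le\delta$, all oracle guarantees hold simultaneously with probability at least $1-\delta$. On that event, in epoch $m$,
\[
\EE_c\epsilon_m\le\cE^{\delta_m}(n_m),\qquad \EE_c\kappa\le256H^2dB\,\cE^{\delta_{j(m)}}(k_{j(m)}).
\]

Fix a context. By \eqref{eq:cal1} and the definition of $b_{m-1}$,
\[
5\hreg_{m-1}(\pi)+\Err_{m-1}(\pi)\le8\reg(\pi)+11b_{m-1}.
\]
Apply Lemma~\ref{lem:epoch} with $\lambda=\eta_{m+1}/(50\eta_m)\le1/50$. The coefficient of $\reg(\pi)$ is $16\lambda\le1/2$, and $b_{m-1}\ge0$. Hence
\[
\frac{b_m}{\eta_{m+1}}\le\frac12\cdot\frac{b_{m-1}}{\eta_m}+1+\frac{4800H^2dBJ_m\epsilon_m}{\eta_{m+1}^2}+\frac{268Hd(Hd+J_m)\kappa}{\eta_{m+1}}.
\]
Now average over the context. By \eqref{eq:cond}, the last three terms contribute at most $C_1=1+4800+268\cdot256$. Since $b_0=0$, induction gives $\EE_cb_m\le2C_1\eta_{m+1}$.

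For $m\ge2$, inequality \eqref{eq:cal2} and Lemma~\ref{lem:pseudo} yield
\[
\EE_c\reg(\sigma_m)\le24\eta_m+4\EE_cb_{m-1}\le(24+8C_1)\eta_m.
\]
For $m=1$ the final bound holds because $\eta_1=1$. Each episode of a sweep has regret at most one. Summing over episodes proves the regret bound.

A sweep uses $H$ calls of each kind. Each epoch computes one refinement design. Every epoch but the first solves one estimated MDP, and every epoch but the last fits one further model. For a given context, each planning result can be stored and reused. This gives the call counts.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
We have $n_m\ge T(\Lambda/T)^{2^{-m}}\ge T^{1-2^{-m}}$, which is at least $T/2$ for $m\ge N-1$. Thus at most $N$ epochs are started. Also $\eta_m\ge\sqrt{\Lambda/T}\ge T^{-1/2}$, so $J_m\le2+\log_2T$. The parameters satisfy
\[
\eta_{m+1}^2=\eta_m\sqrt{\Lambda/T}\ge\frac\Lambda{n_m},\qquad
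\eta_{m+1}\ge\sqrt{\Lambda/T}\ge\frac\Lambda{Hk_1}.
\]
With Lemma~\ref{lem:mle}, these imply \eqref{eq:cond}. Finally, $Hk_1$ and each $n_m\eta_m$ are at most $2\sqrt{\Lambda T}$. Apply Theorem~\ref{thm:main} with $N_0=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
Here $J_m=m$ and $j(m)=m$. We have $\eta_{m+1}^2\ge\Lambda_m/n_m$ and $\eta_{m+1}\ge\Lambda_m/(Hk_m)$, so \eqref{eq:cond} holds. The event in the proof of Theorem~\ref{thm:main} does not depend on $T$. On this event, if episode $T$ lies in epoch $N$, then $\Reg(T)\lesssim2^N\Lambda_N$.

For $N\ge2$ we have $T\ge4^{N-1}\Lambda_{N-1}$ and $\Lambda_N\le4\Lambda_{N-1}$. Hence $N=O(\log T)$ and $\Reg(T)\lesssim\sqrt{\Lambda_NT}$. For $N=1$ we have $T\lesssim\Lambda_1$, so $\Reg(T)\le T\lesssim\sqrt{\Lambda_1T}$.
\end{proof}

\section{Proofs in Section~\ref{sec:theory2}}\label{app:l2}
\begin{proof}[Proof of Lemma~\ref{lem:l2}]
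Write $\eta=\eta_m$ and $\xi=\xi_m$. Let $\rho^h$ be the true law of $s^h$ under $p^h$.

\emph{Step 1: from $L^2$ to total variation.} Let $\Delta$ be the difference between the next-state distributions of two models in $\cM$ at one triple $(h,s,a)$. Assumption~\ref{ass:sum} gives $\sum_{s'}|\Delta(s')|^{1/2}\le2c_\cM$. By H\"older's inequality, as in \cite{hqs},
\[
\|\Delta\|_1^3\le(2c_\cM)^2\|\Delta\|_2^2.
\]
If $\Delta_r\in[-1,1]$ is the difference of the mean rewards, convexity of the cube gives
\[
\big(\tfrac14\|\Delta\|_1+\tfrac12|\Delta_r|\big)^3\le c_\cM^2\big(\|\Delta\|_2^2+\Delta_r^2\big).
\]
The quantity being cubed is the local error $\ell$. Thus, under the meta-policy executed in segment $h$, the local error of $\tilde M^h$ at each layer has third moment at most $\xi^3$. Its first two moments are at most $\xi$ and $\xi^2$. At layer $h$ this local error is $\ell^h_m$. Telescoping over the layers before $h$, and then using layer $h$ itself, we obtain
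\begin{equation}\label{eq:l2data}
\TV(\hat\rho^h,\rho^h)\le2H\xi,\qquad \rho^h(e^h_\eta)\le\xi^2.
\end{equation}

\emph{Step 2: reduction to trusted states.} Define
\[
\Xi=\sup_{p\in\Pi}\ \EE_{\nu\sim p}\sum_h\int_{G^h}\tom^h_\nu(ds)\,\EE_{a\sim\nu^h(s)}\ell^h_m(s,a)\le H.
\]
Identity \eqref{eq:hybrid} holds for any sweep. Here $\tilde P^j$ is the layer-$j$ kernel of $\hat M_m$, so $|(\tilde P^j-P^j_*)v|\le2\ell^j_m$. Hence, for $p\in\Pi$ and any functions $f_\nu:\cS\to[0,1]$,
\begin{equation}\label{eq:l2transfer}
\EE_{\nu\sim p}\big|\tom^h_\nu(f_\nu)-\omega^h_\nu(f_\nu)\big|\le2\Xi.
\end{equation}
Let $E=\cS\setminus G^h$ and $y=\tom^h_{p^h}(E)$. Since $p^h\in\Pi$, inequalities \eqref{eq:l2transfer} and \eqref{eq:l2data} give
\[
y\le\hat\rho^h(E)+2H\xi+2\Xi\le y/4+2(\Xi+H\xi).
\]
So $y\le3(\Xi+H\xi)$. By Lemma~\ref{lem:cover} and \eqref{eq:l2transfer}, every $p\in\Pi$ has $\omega^h_p(E)\le2dy+2\Xi\le8d(\Xi+H\xi)$. Thus $p$ meets an untrusted state with true probability at most $8Hd(\Xi+H\xi)$. Splitting on this event and using \eqref{eq:l2transfer} once more gives
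\begin{equation}\label{eq:l2err}
\Err_m(p)\le2\big[8H^2d(\Xi+H\xi)+\Xi+2H\Xi\big]\le22H^2d(\Xi+H\xi)\qquad(p\in\Pi).
\end{equation}

\emph{Step 3: bounding $\Xi$.} Let $p\in\Pi$. If $m\ge2$, then \eqref{eq:cal2} and $b_{m-1}\le\eta$ give $\reg(p)\le6\eta$, and so $\Err_{m-1}(p)\le4\eta$. By \eqref{eq:gap},
\[
\sum_h\EE^{*,p}\hat g^h_{m-1}(s^h,a^h)\le5\eta.
\]
This also holds for $m=1$. By \eqref{eq:l2transfer}, the same sum under the trusted occupancies is at most $5\eta+2H\Xi$.

Take $\lambda=Hd\xi/\eta$. By \eqref{eq:cond2} and $\eta_{m+1}\le\eta$, we have $\lambda\le1/(4H)$. Lemma~\ref{lem:action} with $B=d$ and $\theta=\eta$ gives
\[
\ell^h_m\le\lambda\big(2\eta/H+\hat g^h_{m-1}\big)+f^h,\qquad f^h=\min\{1,e^h_\eta/\xi\}.
\]
By Lemma~\ref{lem:cover} and \eqref{eq:l2data},
\[
\tom^h_p(\II_{G^h}f^h)\le8d\,\hat\rho^h(f^h)\le8d(\xi+2H\xi)\le24Hd\xi.
\]
Summing over $h$ and taking the supremum over $p\in\Pi$ yields
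\[
\Xi\le\lambda(7\eta+2H\Xi)+24H^2d\xi\le\Xi/2+31H^2d\xi.
\]
Hence $\Xi+H\xi\le63H^2d\xi$. By \eqref{eq:l2err} and \eqref{eq:cond2},
\[
\Err_m(p)\le1386H^4d^2\xi\le\eta_{m+1}/3\qquad(p\in\Pi).
\]

\emph{Step 4: extension to all policies.} Given $\pi$, put $\alpha=\eta/(\eta+\hreg_{m-1}(\pi))$. The meta-policy that plays $\pi$ with probability $\alpha$, and $\hat\pi_{m-1}$ otherwise, lies in $\Pi$. Since $\Err_m$ is nonnegative and affine, \eqref{eq:cal1} gives
\[
\Err_m(\pi)\le\frac{\eta_{m+1}}{3\alpha}\le\frac{\eta_{m+1}}3\Big(3+\frac{3\reg(\pi)}{2\eta}\Big)\le\eta_{m+1}+\frac12\reg(\pi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
All oracle guarantees hold with probability at least $1-\delta$. On that event, $b_0=0$ and Lemma~\ref{lem:l2} give $b_{m-1}\le\eta_m$ in every started epoch. By the first claim of Lemma~\ref{lem:pseudo}, each meta-policy executed in epoch $m$ has estimated regret at most $3\eta_m$. For $m\ge2$, inequality \eqref{eq:cal2} bounds its true regret by $10\eta_m$. For $m=1$ that bound is trivial. Sum over the $Hn_m$ episodes of each epoch. The call counts follow from the description of the algorithm.
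\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:l2}]
Put $\Gamma_m=40\cdot4200^3H^{14}d^6c_\cM^2\log(|\cM|/\delta_m)$. For least squares, condition \eqref{eq:cond2} reads $\eta_{m+1}^3\ge\Gamma_m/(Hn_m)$.

Suppose that $T\ge4$ is known. Let $N=1+\lceil\log_3\log_2T\rceil$ and $\Gamma=\Gamma_N$. We may assume $\Gamma<T$, since otherwise the bound is trivial. Choose
\[
\eta_m=(\Gamma/T)^{1/3-3^{-m}},\qquad n_m=\big\lceil\Gamma^{1/3}T^{2/3}/(H\eta_m)\big\rceil.
\]
Then $\eta_{m+1}^3=\eta_m(\Gamma/T)^{2/3}\ge\Gamma/(Hn_m)$. Also $Hn_m\ge T^{1-3^{-m}}\ge T/2$ for $m\ge N-1$, so at most $N$ epochs are started. Theorem~\ref{thm:l2} gives $\Reg(T)\lesssim N\Gamma^{1/3}T^{2/3}$.

If $T$ is unknown, choose $\eta_m=2^{1-m}$ and $n_m=\lceil8^m\Gamma_m/H\rceil$, which satisfy \eqref{eq:cond2}. If episode $T$ lies in epoch $N$, then $\Reg(T)\lesssim4^N\Gamma_N$. For $N\ge2$ we have $T\ge8^{N-1}\Gamma_{N-1}$ and $\Gamma_N\le2\Gamma_{N-1}$. Hence $N=O(\log T)$ and $\Reg(T)\lesssim\Gamma_N^{1/3}T^{2/3}$. For $N=1$ the same bound follows from $\Reg(T)\le T\lesssim\Gamma_1$.
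\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\lceil(2T)^{1/3}\rceil\le\frac52T^{1/3}$. The states are the initial state $o$, together with $x_1,\dots,x_L$ and $y_1,\dots,y_L$. Unreachable states may be added to make $\cS$ infinite. The actions are $1$ and $2$.

In model $M_i$, $i\in\{1,2\}$, the first layer has no reward. Action $i$ leads to each $x_l$ with probability $L^{-2}$, and the other action leads to each $y_l$ with probability $L^{-2}$. The remaining mass goes to $o$. At the second layer, the reward is one at the states $x_l$ and zero elsewhere, and the next state is $o$.

These are linear MDPs. Take $\phi_1(s,a)=e_a$, and take $\phi_2(s,a)=e_1$ at the states $x_l$ and $\phi_2(s,a)=e_2$ elsewhere. At both layers, $\sum_{s'}\|\mu^{h+1}(s')\|_2^{1/2}\le2+2^{1/4}<4$.

The two models differ only in their first transition. There the squared $L^2$ distance is $2L\cdot L^{-4}\le1/T$ for either action. Consider the oracle that returns $M_1$ whenever $n\le T$, and runs least squares otherwise. It satisfies Definition~\ref{def:l2} with the stated rate, whichever model is true.

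With this oracle, the policies chosen by a black-box reduction have the same law in both models. For every policy, its regrets in $M_1$ and $M_2$ sum to $1/L$. The expected regret in one of the models is therefore at least $T/(2L)\ge T^{2/3}/5$.
\end{proof}

\end{document}
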